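\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,bm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\m}{\bm{m}}
\newcommand{\g}{\bm{g}}
\newcommand{\e}{\bm{e}}
\newcommand{\cc}{\bm{c}}
\newcommand{\teta}{\tilde{\eta}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Convergence Proof for Federated Learning with a Global Biased Optimiser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Federated Learning (FL) trains a shared model on data that stays with the clients. The Federated Global Biased Optimiser (FedGBO) of Mills et al.\ speeds up this process by giving all clients one momentum vector, frozen for the length of a round. Their main theorem bounds the expected squared gradient norm on nonconvex objectives. We give a short, self-contained proof of that theorem. The idea is to apply the descent lemma at the current model to both the next model and the previous one. The momentum cancels in a weighted sum of the two inequalities, leaving a scalar recursion that telescopes. The proof uses no auxiliary iterates, does not expand the momentum into past gradients, and imports no bound on client-drift. The resulting bound holds for every learning rate, is at most half of the original, and is free of its variance constants.
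\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{F}{ederated} Learning (FL) lets many clients fit one model while keeping their data to themselves. Communication is expensive, so each client takes several gradient steps between exchanges with the server \cite{FedAvg}. When the clients hold different data, these steps pull their models apart. Mills et al.\ \cite{FedGBO} counter this with the Federated Global Biased Optimiser (FedGBO), in which all clients share an optimiser state and leave it unchanged until the round ends. Their main theorem gives FedGBO with momentum-SGD (SGDm) a rate of $\mathcal{O}(1/\sqrt{T})$ over $T$ rounds on smooth nonconvex objectives. A proof of this result faces two obstacles:

\begin{itemize}[leftmargin=*]
\itemsep0.5em
\item \textbf{Stale gradients:} The momentum mixes gradients from all earlier rounds, so the global model need not move downhill, even in expectation.
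\item \textbf{Client-drift:} Clients evaluate gradients away from the global model, so the average of their gradients is biased.
\end{itemize}

\begin{table*}[t]
\centering
\caption{Ways of handling momentum on nonconvex objectives. The last two columns show what each needs beyond the descent lemma, a bound on the step length and, in FL, a bound on client-drift.}
\label{tab:proofs}
\begin{tabular}{c | c c}
Approach & Additional object & Additional estimates \\
\hline
Unrolling \cite{Defossez,FedGBO} & All past gradients & $\nabla F(\x_t)-\nabla F(\x_{t-k})$ for every lag $k$, and a double sum \\
Auxiliary sequence \cite{Yang,FedCM} & Extrapolated model $\z_t$ & $\z_t-\x_t$ and $\nabla F(\z_t)-\nabla F(\x_t)$ \\
Inner products \cite{Alacaoglu,LiOrabona} & $\ip{\nabla F(\x_t)}{\m_t}$ & $\nabla F(\x_t)-\nabla F(\x_{t-1})$, and a boundary term or unrolled sum \\
Error tracking \cite{Cheng} & Momentum error & A second recursion, under restrictions on the learning rate \\
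This paper & None & None
\end{tabular}
\end{table*}

\noindent In \cite{FedGBO}, the first obstacle is met by unrolling the momentum as in \cite{Defossez}, and the second by quoting a result from \cite{Mime}. Table~\ref{tab:proofs} lists other known treatments of momentum. Each introduces a further quantity and must then relate it to the global model.

We show that no such quantity is needed. For global models $\x_t$ and momentum parameter $\beta$, the vector $(\x_{t+1}-\x_t)+\beta(\x_{t-1}-\x_t)$ involves only the gradients computed in round $t$. It therefore suffices to expand the objective $F$ around $\x_t$, once forwards and once backwards, and add the two expansions with weights $1$ and $\beta$.

Our contributions are:
\begin{enumerate}[leftmargin=*]
\itemsep0.5em
\item We prove the convergence theorem of \cite{FedGBO} from this observation and a one-line induction, using no outside result beyond the descent lemma.
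\item We obtain a smaller bound from fewer assumptions. It does not involve the inter-client variance, the intra-client variance, or the optimiser constant that appear in the original.
\item We show that the same argument gives the original constants for SGDm under arbitrary gradient perturbations that are bounded in mean square.
\end{enumerate}

\noindent Section~2 reviews earlier proofs, Section~3 describes the algorithm, Section~4 states and discusses the results, and Section~5 concludes. Appendix~A contains all proofs.

\section{Related Work}

SGDm is the stochastic form of Polyak's heavy-ball method \cite{Polyak}. A common way to analyse it is through the auxiliary sequence $\z_t=\x_t+\frac{\beta}{1-\beta}(\x_t-\x_{t-1})$, which moves like plain SGD but with gradients taken at $\x_t$. This sequence was used by \cite{Ghadimi} for convex objectives and by \cite{Yang,Liu,Defazio} for nonconvex ones, and remains in use in recent work \cite{WangYurtsever}. D\'efossez et al.\ \cite{Defossez} instead write the momentum as a sum of past gradients. The distribution of the output round used in \cite{FedGBO}, and below, is theirs.

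The arguments closest to ours are those of Alacaoglu et al.\ \cite{Alacaoglu} and Li and Orabona \cite{LiOrabona}. Both avoid $\z_t$ by applying the momentum recursion to inner products of gradient and momentum, which requires comparing the gradients at consecutive models. We apply it to the values of $F$ instead. The backward inequality that makes this possible is not new: its convex and weakly convex forms control one term of the Lyapunov arguments in \cite{Ghadimi} and \cite{Mai}. What we have not seen before is that, paired with the forward inequality at the same point, it replaces the rest of the momentum analysis. Kondo and Iiduka \cite{Kondo} also work directly with $F(\x_t)$, adding a multiple of the squared momentum. Their bound, however, has a variance term that does not shrink with the learning rate.

Within FL, FedGBO with SGDm coincides with FedCM \cite{FedCM} for a particular server learning rate. The guarantees in \cite{FedCM} are stated for $\z_t$. Cheng et al.\ \cite{Cheng} prove a sharper rate for the same method without bounded gradients, but assume full participation and specially chosen momentum and learning rates. Our treatment of client-drift is the standard one of bounding the length of a local path, as in \cite{Yu}. The induction that bounds the momentum is also standard; see \cite{SunTao} for a recent use in FL.

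\section{FedGBO with Momentum}

\subsection{The Algorithm}
Fix a learning rate $\eta>0$, a parameter $0\le\beta<1$ and a number of local steps $K\ge1$. Training starts from a fixed model $\x_0\in\mathbb{R}^d$ and momentum $\m_0=\bm{0}$. In round $t=0,1,\dots$, the server samples a nonempty set $\mathcal{S}_t$ of clients. Each client $i\in\mathcal{S}_t$ sets $\y^i_0=\x_t$ and, for $k=0,\dots,K-1$, draws a minibatch $\xi^i_k$ and computes
\begin{equation}\label{eq:local}
\y^i_{k+1}=\y^i_k-\eta\big(\beta\m_t+\nabla f_i(\y^i_k;\xi^i_k)\big),
\end{equation}
where $f_i(\cdot\,;\xi)$ is its loss on the minibatch $\xi$. We suppress the round index on $\y$ and $\xi$.

The server averages the $\y^i_K$ to form $\x_{t+1}$. From $\x_t-\x_{t+1}$ it recovers the mean $\cc_t$ of the $K|\mathcal{S}_t|$ gradients in \eqref{eq:local}, and uses this to update the momentum. With $\teta=K\eta$, one round therefore amounts to
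\begin{equation}\label{eq:global}
\m_{t+1}=\beta\m_t+\cc_t,\qquad \x_{t+1}=\x_t-\teta\,\m_{t+1}.
\end{equation}
These are updates (4) and (5) of \cite{FedGBO}, for which the theorem there is stated. The variant that multiplies each gradient by $1-\beta$ produces the same models as \eqref{eq:local} with $\eta$ replaced by $(1-\beta)\eta$.

\subsection{Measuring Client Drift}
Following \cite{Mime,FedGBO}, we split $\cc_t=\g_t+\e_t$, where
\begin{align}
\g_t&=\frac{1}{K|\mathcal{S}_t|}\sum_{i,k}\nabla f_i(\x_t;\xi^i_k),\nonumber\\
\e_t&=\frac{1}{K|\mathcal{S}_t|}\sum_{i,k}\big(\nabla f_i(\y^i_k;\xi^i_k)-\nabla f_i(\x_t;\xi^i_k)\big),\label{eq:drift}
\end{align}
and the sums run over $i\in\mathcal{S}_t$ and $0\le k<K$. Thus $\g_t$ is a stochastic gradient at the global model and $\e_t$ is the error due to drift.

The bound on $\e_t$ quoted in \cite{FedGBO} depends on a constant $B$ such that the local update $\mathcal{U}$ satisfies $\|\mathcal{U}(\g)\|\le B\|\g\|$. Taken literally, this condition fails at $\g=\bm{0}$ whenever $\beta\m_t\neq\bm{0}$. We do not use it. Since $\m_{t+1}$ is the mean of the local directions in \eqref{eq:local}, a single induction bounds both the global step and the drift.

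\section{Convergence Analysis}

The objective is $F(\x)=\E_i[f_i(\x)]$, where $f_i$ is the mean loss of client $i$. We list the assumptions of \cite{FedGBO} with their original numbering, although Assumptions~2 and~5(b) will not be needed. Each holds for all $\x$, $\y$, $i$ and $\xi$.

\begin{assumption}[Lower bound]
$F(\x)\ge F^*$.
\end{assumption}
\begin{assumption}[Inter-client variance]
$\E_i\|\nabla f_i(\x)-\nabla F(\x)\|^2\le G^2$.
\end{assumption}
\begin{assumption}[Gradient magnitude]
$\|\nabla f_i(\x;\xi)\|\le R$.
\end{assumption}
\begin{assumption}[Lipschitz gradients]
$\|\nabla f_i(\x;\xi)-\nabla f_i(\y;\xi)\|\le L\|\x-\y\|$.
\end{assumption}
\begin{assumption}[Intra-client variance]
(a) $\E_\xi[\nabla f_i(\x;\xi)]=\nabla f_i(\x)$, and (b) $\E_\xi\|\nabla f_i(\x;\xi)-\nabla f_i(\x)\|^2\le\sigma^2$.
\end{assumption}

\noindent As in \cite{FedGBO}, clients and minibatches are drawn afresh in each round from the distributions that define $F$, so that
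\begin{equation}\label{eq:unbiased}
\E[\g_t\mid\x_t]=\nabla F(\x_t).
\end{equation}
Being an average of the $\nabla f_i(\cdot\,;\xi)$, the gradient $\nabla F$ is $L$-Lipschitz and has norm at most $R$. Integrating $\nabla F$ along a segment gives the descent lemma,
\begin{equation}\label{eq:descent}
F(\y)-F(\x)\le\ip{\nabla F(\x)}{\y-\x}+\frac{L}{2}\|\y-\x\|^2 .
\end{equation}

For $T\ge1$ rounds, let $w_t=1-\beta^{T-t}$ for $0\le t<T$, and let $W$ be the sum of these weights. The output round $\tau$ is drawn independently of the run, with $\mathbb{P}[\tau=t]=w_t/W$. We write $\Delta=F(\x_0)-F^*$ and note that
\begin{equation}\label{eq:W}
W=T-\sum_{j=1}^{T}\beta^j\ \ge\ \tilde{T}:=T-\frac{\beta}{1-\beta}.
\end{equation}

\begin{theorem}[Convergence of FedGBO with SGDm]\label{thm:main}
Under Assumptions 1, 3, 4 and 5(a), for all $\teta>0$, $0\le\beta<1$ and $T\ge1$,
\begin{equation}\label{eq:main}
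\E\|\nabla F(\x_\tau)\|^2\le\frac{(1-\beta)\Delta}{\teta W}+\frac{\teta LR^2}{(1-\beta)^2}.
\end{equation}
In particular, if $T>(1-\beta)^{-1}$, then for every $Y\ge0$,
\begin{multline}\label{eq:original}
\E\|\nabla F(\x_\tau)\|^2\le\frac{2(1-\beta)\Delta}{\teta\tilde{T}}+\frac{T\teta^2Y}{\tilde{T}}\\
+\frac{2T\teta L(1+\beta)(R^2+\teta^2Y)}{\tilde{T}(1-\beta)^2}.
\end{multline}
\end{theorem}

\noindent Theorem~1 of \cite{FedGBO} is \eqref{eq:original} with $Y=18B^2L^2(R^2+G^2+\sigma^2/K)$, so it follows whatever value is given to $B$.\footnote{Two misprints in \cite{FedGBO} should be noted. Its Assumption~3, described there as a bound on gradients, omits the symbol $\nabla$. Its appendix restates the theorem without the square in the last denominator; the square is present in the main text and in the last line of the proof.} Choosing the learning rate as in \cite{FedGBO} gives an explicit rate.

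\begin{corollary}[Convergence rate]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $T\ge2\beta/(1-\beta)$ and $\teta=2C(1-\beta)/\sqrt{T}$ with $C>0$. Then
\begin{equation*}
\E\|\nabla F(\x_\tau)\|^2\le\frac{\Delta}{C\sqrt{T}}+\frac{2CLR^2}{(1-\beta)\sqrt{T}}.
\end{equation*}
\end{corollary}

\noindent This implies Corollary~1 of \cite{FedGBO}, without the approximation $\tilde{T}\approx T$ made there.

The original theorem can also be read as a statement about centralised SGDm with a perturbed gradient, where nothing is known about $\e_t$ except its size. Our argument covers this reading too.

\begin{theorem}[Arbitrary perturbations]\label{thm:perturbed}
Let $F\ge F^*$ have an $L$-Lipschitz gradient, and let \eqref{eq:global} hold with $\m_0=\bm{0}$ and $\cc_t=\g_t+\e_t$. Suppose only that \eqref{eq:unbiased} holds, $\E\|\g_t\|^2\le R^2$ and $\E\|\e_t\|^2\le\teta^2Y$ for all $t$. Then \eqref{eq:original} holds whenever $T>(1-\beta)^{-1}$.
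\end{theorem}

\noindent We close this section with some remarks on the proof.

\begin{itemize}[leftmargin=*]
\itemsep0.5em
\item \textbf{Origin of the weights:} Let $d_t$ be the expected decrease of $F$ from $\x_{t-1}$ to $\x_t$. The two expansions around $\x_t$ bound $d_{t+1}-\beta d_t$ from below. The $w_t$ are exactly the multipliers that turn these quantities into $(1-\beta)\sum_t d_t$, so no boundary term is left to estimate.

\item \textbf{Relation to other proofs:} The shortest alternatives we know are the auxiliary-sequence and inner-product arguments. Combined with Lemma~\ref{lem:steps}, they can reach comparable bounds, but each still has to track a second object and transfer a gradient of $F$ from one point to another. Lemma~\ref{lem:twosided} does neither: the only gradient of $F$ that it uses in round $t$ is $\nabla F(\x_t)$.

\item \textbf{Effect of $\bm{K}$:} Like the original bound, \eqref{eq:main} shows no gain from sampling more clients, or from taking more local steps at fixed $\teta$. Such gains call for a finer analysis, as in \cite{Cheng}.
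\end{itemize}

\section{Conclusion}
We gave a short proof of the convergence theorem for FedGBO with SGDm. One induction bounds the steps and the client-drift, and the descent lemma, applied forwards and backwards from the current model, removes the momentum. The argument yields a bound at most half as large as the original under fewer assumptions, and it also applies to SGDm with arbitrary perturbations that are bounded in mean square.

\appendices
\section{Proof of Theorems}

Expectations are over the sampled clients, the minibatches and, where it appears, $\tau$. All of them are finite, because in each statement the steps $\x_{t+1}-\x_t$ have finite second moments and $\nabla F$ is Lipschitz.

\begin{lemma}[Bounding the steps and the drift]\label{lem:steps}
Let Assumptions 3 and 4 hold, and put $\rho=\teta R/(1-\beta)$. Then in every round of FedGBO,
\begin{equation*}
\|\x_{t+1}-\x_t\|\le\rho\qquad\text{and}\qquad\|\e_t\|\le L\rho/2 .
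\end{equation*}
\end{lemma}

\begin{proof}
If $\|\m_t\|\le R/(1-\beta)$, then each direction $\beta\m_t+\nabla f_i(\y^i_k;\xi^i_k)$ in \eqref{eq:local} has norm at most $\beta R/(1-\beta)+R=R/(1-\beta)$, and so does their mean $\m_{t+1}$. Since $\m_0=\bm{0}$, these bounds hold in every round. Hence $\|\x_{t+1}-\x_t\|\le\rho$ and $\|\y^i_k-\x_t\|\le k\rho/K$. By Assumption~4, the summand with index $k$ in \eqref{eq:drift} has norm at most $Lk\rho/K$, and the mean of $k/K$ over $0\le k<K$ is less than $1/2$.
\end{proof}

\begin{lemma}[Two-sided descent]\label{lem:twosided}
Let $F\ge F^*$ have an $L$-Lipschitz gradient. Let \eqref{eq:global} hold with $\m_0=\bm{0}$ and any random vectors $\cc_t$, and let $\rho$ be any number with $\E\|\x_{t+1}-\x_t\|^2\le\rho^2$ for all $t$. Then
\begin{equation*}
\E\ip{\nabla F(\x_\tau)}{\cc_\tau}\le\frac{(1-\beta)\Delta}{\teta W}+\frac{(1+\beta)L\rho^2}{2\teta}.
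\end{equation*}
\end{lemma}

\begin{proof}
Put $\x_{-1}=\x_0$ and $d_t=\E[F(\x_{t-1})-F(\x_t)]$, so that $d_0=0$. Apply \eqref{eq:descent} at $\x_t$, first with $\y=\x_{t+1}=\x_t-\teta\m_{t+1}$ and then with $\y=\x_{t-1}=\x_t+\teta\m_t$:
\begin{align*}
-d_{t+1}&\le-\teta\,\E\ip{\nabla F(\x_t)}{\m_{t+1}}+L\rho^2/2,\\
d_t&\le\phantom{-}\teta\,\E\ip{\nabla F(\x_t)}{\m_t}+L\rho^2/2 .
\end{align*}
Add $\beta$ times the second line to the first. Since $\m_{t+1}-\beta\m_t=\cc_t$, this gives
\begin{equation}\label{eq:key}
\teta\,\E\ip{\nabla F(\x_t)}{\cc_t}\le d_{t+1}-\beta d_t+\frac{(1+\beta)L\rho^2}{2}.
\end{equation}
With $w_T=0$, we have $w_{t-1}-\beta w_t=1-\beta$ for $1\le t\le T$. Therefore
\begin{align*}
\sum_{t=0}^{T-1}w_t(d_{t+1}-\beta d_t)&=\sum_{t=1}^{T}(w_{t-1}-\beta w_t)\,d_t\\
&=(1-\beta)\,\E[F(\x_0)-F(\x_T)]\\
&\le(1-\beta)\Delta .
\end{align*}
Multiplying \eqref{eq:key} by $w_t/(\teta W)$ and summing over $0\le t<T$ proves the lemma.
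\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take $\rho=\teta R/(1-\beta)$. By \eqref{eq:unbiased}, Lemma~\ref{lem:steps} and $\|\nabla F\|\le R$,
\begin{align*}
\E\ip{\nabla F(\x_t)}{\cc_t}&=\E\|\nabla F(\x_t)\|^2+\E\ip{\nabla F(\x_t)}{\e_t}\\
&\ge\E\|\nabla F(\x_t)\|^2-RL\rho/2 .
\end{align*}
Lemma~\ref{lem:twosided} now gives \eqref{eq:main}, because
\begin{equation*}
\frac{(1+\beta)L\rho^2}{2\teta}+\frac{RL\rho}{2}
=\frac{\teta LR^2}{(1-\beta)^2}\Big(\frac{1+\beta}{2}+\frac{1-\beta}{2}\Big).
\end{equation*}
If $T>(1-\beta)^{-1}$, then $0<\tilde{T}\le W\le T$ by \eqref{eq:W}. The two terms of \eqref{eq:main} are then at most half of the first and last terms of \eqref{eq:original}, respectively.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rate}}]
Here $W\ge\tilde{T}\ge T/2$. Substitute this and the value of $\teta$ into \eqref{eq:main}.
\end{proof}

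\begin{proof}[\textbf{Proof of Theorem~\ref{thm:perturbed}}]
Put $Q^2=2(R^2+\teta^2Y)$ with $Q\ge0$, so that $\E\|\cc_t\|^2\le Q^2$. The triangle inequality for the norm $(\E\|\cdot\|^2)^{1/2}$ and induction on \eqref{eq:global} give $\E\|\m_t\|^2\le Q^2/(1-\beta)^2$. Lemma~\ref{lem:twosided} therefore applies with $\rho=\teta Q/(1-\beta)$. By \eqref{eq:unbiased} and $2\ip{\bm{a}}{\bm{b}}\ge-\|\bm{a}\|^2-\|\bm{b}\|^2$,
\begin{equation*}
2\,\E\ip{\nabla F(\x_t)}{\cc_t}\ge\E\|\nabla F(\x_t)\|^2-\teta^2Y .
\end{equation*}
Combining this with the lemma,
\begin{equation*}
\E\|\nabla F(\x_\tau)\|^2\le\frac{2(1-\beta)\Delta}{\teta W}+\teta^2Y+\frac{\teta L(1+\beta)Q^2}{(1-\beta)^2},
\end{equation*}
which implies \eqref{eq:original} since $0<\tilde{T}\le W\le T$.
\end{proof}

\end{document}
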